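# When Is the Search for Subgroups Free? A Sharp Threshold for Pooled Inference in Moment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conditional moment models whose parameter takes a known, fixed number of values on the leaves of an unknown axis-aligned tree. The $d$ covariates have a density bounded above and below, each leaf has volume at least $v$, and all gaps between the values are of order $b$, with $v$ and $b$ known. Let $s=nb^2\to\infty$ and $d\log d=o(\log s)$. For $d\ge3$, the values can be estimated, uniformly and to first order, as if the tree were known if and only if
$$\frac1d\left(\frac{sv}{\log\log s}\right)^{1/d}\longrightarrow\infty .$$
Sufficiency holds for all moment functions satisfying a monotone identification condition, second-moment bounds and standard regularity conditions. Necessity holds against all estimators, already for a binary outcome with uniform covariates. With $d$ and $b$ fixed, the condition allows $o(n/\log\log n)$ leaves of comparable size, whereas plugging in an honestly estimated partition requires $o(\sqrt n)$. Our estimator uses signed weights whose mean is zero at every misclassified point.

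Keywords: Moment Trees; Subgroup Analysis; Oracle Inference; Misclassification

## 1 Introduction

A researcher who lets the data choose subgroups would like to report the standard errors of a pre-specified analysis. The gain is largest when many subgroups share a parameter, since they can then be pooled. Pooling also carries a risk. Sampling errors average out across subgroups, but classification errors need not.

Nekipelov, Novosad, and Ryan (2019), henceforth NNR, propose a two-step procedure for this problem. A tree is grown on one subsample, leaves with similar parameters receive a common label, and parameters are estimated on another subsample. They argue that the first step can be ignored when the complexity of the heterogeneity grows sublinearly in the sample size. Their limit theorem concerns a single leaf, while much of the precision in their simulations comes from pooling leaves. This paper determines when the first step can be ignored for the pooled parameters.

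Informally, the model is
$$E[\rho(W;\theta(Z))\mid Z]=0,\qquad Z\in[0,1]^d,$$
where $\theta(\cdot)$ takes $K$ values and is constant on the leaves of an unknown tree. Leaves have volume at least $v$, and the values differ by amounts of order $b$. With $s=nb^2$, the product $sv$ is roughly the squared $t$-statistic available for classifying one leaf. Define
$$R_n=\frac1d\left(\frac{sv}{\log\log s}\right)^{1/d}.$$
We work under the conditions summarized in the abstract and stated in Section 3.1. Theorem 1 constructs an estimator that matches the known-groups estimator whenever $R_n\to\infty$. Theorem 2 shows that, for $d\ge3$, no estimator does so uniformly otherwise, even with a binary outcome. If $R_n\to0$, uniform root-$n$ consistency is impossible as well.

The threshold has three implications.

1. For fixed $b$ and fixed $d\ge3$, the admissible number of leaves of comparable size is exactly $o(n/\log\log n)$. Sublinear growth is almost enough for pooled inference, but not quite.
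2. Reaching this range requires a new second step. Averaging within honestly estimated groups is biased at the root-$n$ scale once there are of order $\sqrt n$ leaves, however the groups are estimated (Proposition 1).
3. The worst-case cost of additional covariates is factorial. The condition $R_n\to\infty$ says that $sv$ eventually exceeds $C^d\,d!\,\log\log s$ for every constant $C$.

Section 2 describes the ideas and related work. Section 3 contains the formal statements and proofs. Section 4 concludes.

## 2 A High-Level Overview and Examples

With many leaves, some points will be misclassified. We therefore arrange for their contributions to cancel on average.

Suppose a first step assigns $z$ to group $k$, when in fact $z$ belongs to group $l$. Then some box with a corner at $z$ and volume about $4^{-d}v$ lies wholly in group $l$. We do not know its shape, so we test for group $l$ in a box of every dyadic shape. Each test is recentered to have mean zero under group $l$ and to be close to one under group $k$. The tests use disjoint regions, so they are independent. Their product is a weight with mean zero at every misclassified point, and it is close to one at most other points.

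**Algorithm 1: Estimation with Unbiased Weights**

1. On a small subsample, compute preliminary groups $G_k$ and parameters $\tilde\theta_k$ (Lemma 1).
2. For most $z\in G_k$, choose disjoint test regions in $G_k$, one inside each box cornered at $z$ (Lemma 2).
3. On a second small subsample, multiply the recentered tests to obtain the weights $w_k(z;t)$ in (3.4).
4. On the remaining data, solve the weighted moment equations (3.5) for all groups jointly.

Both factors in the threshold can be seen here. For fixed $d$ there are about $(\log s)^{d-1}$ shapes, and passing every test costs $\log\log s$. Moreover, a box cornered at a point of group $k$ can leave that group through a slanted boundary, keeping only a simplex inside it. The volume of a simplex supplies the factor $d!$.

That a fixed number of estimated thresholds can be treated as known is classical (Chan, 1993; Bai and Perron, 1998). Honest trees and forests give inference for averages over estimated leaves, or for local parameters at nonparametric rates (Athey and Imbens, 2016; Athey, Tibshirani, and Wager, 2019). For growing partitions, Chatterjee and Goswami (2021) and Madrid Padilla, Yu, and Rinaldo (2021) study estimation of the function and recovery of the partition. Xie, Giorgio, and Wang (2026) pool parameters across leaves and prove prediction bounds.

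Two recent papers treat the effect of estimated labels on inference, in models where labels come from auxiliary measurements. Luo, Guo, and Gu (2026) show that two-step least squares needs a misclassification rate of $o_p(n^{-1/2})$. Yang (2026) orthogonalizes a smoothed classifier and obtains a rate slower than root-$n$. In our model, Theorem 1 gives oracle accuracy even where no classifier attains the rate $n^{-1/2}$.

Several ingredients have precedents. Signed corrections for misclassification appear in Bolck, Croon, and Hagenaars (2004). Products over independent observations are used to remove nuisance bias in Bonhomme, Jochmans, Newey, and Weidner (2026). Lemma 2 builds on the halo estimates of Solyanik (1993) and their coordinatewise proof by Hagelstein and Parissis (2014), who also use slanted boundaries as examples. Its regions come from a Knothe–Rosenblatt-type construction. The final grid search adapts Le Cam's discretization device. The lower bound compares mixtures, in the tradition of Ritov and Bickel (1990) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009).

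### 2.1 Examples

The following satisfy our conditions on the moment function when regressors and instruments are bounded, outcomes have bounded conditional second moments, and $E[XX'\mid Z]$ is uniformly positive definite.

- **Linear regression and randomized trials:** $\rho=X(X't-Y)$, with arbitrary heteroskedasticity.
- **Instrumental variables:** $\rho=U(X't-Y)$, if the symmetric part of $E[UX'\mid Z]$ is uniformly positive definite.
- **Logit:** $\rho=X\{(1+e^{-X't})^{-1}-Y\}$.
- **Median regression:** $\rho=X(1\{Y\le X't\}-1/2)$, if the conditional density of $Y$ is uniformly Lipschitz and bounded away from zero and infinity on the relevant range.

## 3 Econometric Theory

We first state the model and show the limits of plugging in an estimated partition. We then construct the first step and the weights, prove the oracle property, and prove that the threshold is necessary.

### 3.1 Setup: pooled parameters on an unknown tree

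We observe $n$ independent copies of a vector $W$ that contains $Z\in[0,1]^d$. The known function $\rho(W;t)\in\mathbb R^p$ is defined for $t$ in a compact set $\Theta\subset\mathbb R^p$. Write $m(z,t)=E[\rho(W;t)\mid Z=z]$.

The quantities $K\ge2$, $p$, $\Theta$, $C_0\ge5$ and $\gamma\in(0,1]$ are fixed. Constants $c,C>0$ depend only on them. The quantities $d$, $v$ and $b\in(0,1/4]$ may vary with $n$, subject to
$$s=nb^2\to\infty,\qquad d\log d=o(\log s).\tag{3.1}$$
An estimator may use all of these quantities. We write $|\cdot|$ for Euclidean norm or volume, $\#$ for cardinality, $\|\cdot\|$ for the $L^2$ norm, and $\mathbb P_N$ for an average over $N$ observations. The set $\mathbb N$ includes zero. Inequalities are asserted for large $n$.

**ASSUMPTION 1.** *The density of $Z$ lies between $1/C_0$ and $C_0$. The function $\theta(\cdot)$ is constant on the leaves of a tree with axis-aligned splits, and each leaf has volume at least $v$. It takes values $\theta_1,\dots,\theta_K$ on sets $A_1,\dots,A_K$, each of probability at least $1/C_0$. For $k\ne l$, $b\le|\theta_k-\theta_l|\le C_0b$. The ball of radius $1/C_0$ about each $\theta_k$ lies in $\Theta$.*

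Leaves can be halved until their volumes lie in $[v,2v)$. The model can thus be read as having of order $1/v$ leaves of comparable size and arbitrary shape.

**ASSUMPTION 2.** *For all $z$ and all $t,\tilde t\in\Theta$:*

1. *$m(z,\theta(z))=0$, $\ |m(z,t)-m(z,\tilde t)|\le C_0|t-\tilde t|$, and $(t-\theta(z))'m(z,t)\ge|t-\theta(z)|^2/C_0$.*
2. *$E[\sup_t|\rho(W;t)|^2\mid Z]\le C_0$ and $E[|\rho(W;t)-\rho(W;\tilde t)|^2\mid Z]\le C_0|t-\tilde t|^{2\gamma}$.*
3. *There are matrices $J_k$ with $|E[1_{A_k}(Z)\rho(W;t)]-J_k(t-\theta_k)|\le C_0|t-\theta_k|^2$.*
4. *$E\sup_t|\mathbb P_N\rho(W;t)-E\rho(W;t)|\le C_0/\sqrt N$ for every $N$.*

Parts 1 and 3 imply that $J_k$ and $J_k^{-1}$ are bounded. Put $\theta=(\theta_1,\dots,\theta_K)$ and $J=\mathrm{diag}(J_1,\dots,J_K)$. The first-order expansion of the moment estimator with known groups is
$$\theta^{\rm or}=\theta-J^{-1}\bar\rho,\qquad \bar\rho_k=\frac1n\sum_{i=1}^n1_{A_k}(Z_i)\rho(W_i;\theta_k).$$

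**DEFINITION 1.** *An estimator has the oracle property if $\hat\theta-\theta^{\rm or}=o_p(n^{-1/2})$, up to relabeling of the groups, uniformly over the model. It is uniformly root-$n$ consistent if $\hat\theta-\theta=O_p(n^{-1/2})$ in the same sense.*

Our negative results use the **binary model**: $K=2$, $Z$ is uniform, $Y\in\{-1,1\}$, $\rho=t-Y$, $\Theta=[-1,1]$, and Assumption 1 holds. Assumption 2 is then automatic.

**PROPOSITION 1.** *In the binary model, let $1/s\le v\le1/8$. Consider any rule that maps $n$ observations to a partition $(G_1,G_2)$ into sets of positive volume. For some distribution in the model, with probability at least $c$, a fresh observation satisfies*
$$E[Y\mid Z\in G_2]-E[Y\mid Z\in G_1]\le\theta_2-\theta_1-\frac{c}{\sqrt n}\cdot\frac1{v\sqrt s}.$$

Proof:
Cut the first coordinate into $N=\lfloor1/(2v)\rfloor$ equal slabs, with means alternating between $\theta_1=0$ and $\theta_2=2b$. Move each interior boundary to the right by $0$ or $1/s$. All these distributions are in the model. Two that differ at one boundary have $n$-sample Kullback–Leibler divergence at most $Cnb^2/s=C$.

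By Assouad's lemma, under one of them the expected misclassified volume in the $N-1$ uncertain strips is at least $cN/s$. That volume never exceeds $N/s$, so it exceeds $cN/(2s)$ with probability at least $c/2$. The contrast in the statement equals
$$2b\left(1-\frac{|G_1\setminus A_1|}{|G_1|}-\frac{|G_2\setminus A_2|}{|G_2|}\right).$$
It therefore falls short of $2b$ by at least $cb/(sv)=c/(v\sqrt{ns})$. Q.E.D.

### 3.2 The first step

Through Section 3.4, assume $R_n\to\infty$. Choose $\omega\to\infty$ with $\omega\le R_n$ and $d\log\omega=o(\log s)$. Decreasing $v$ enlarges the model, so we may take
$$sv=(\omega d)^d\log\log s.$$
Set
$$\tau=\omega^{-1/8},\qquad \eta=\frac1{d\sqrt\omega},\qquad q=\lceil\omega^{d/4}\log\log s\rceil .$$
Each of the first two subsamples has $N=\lfloor\tau n\rfloor$ observations. The third has $n_1=n-2N\sim n$.

**LEMMA 1.** *From the first subsample one can compute values $\tilde\theta_k$ and a partition $G_1,\dots,G_K$ into finite unions of boxes such that, after relabeling and uniformly over the model,*
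$$|\tilde\theta-\theta|=O_p(b\,\omega^{-d/8}),\qquad\sum_k|G_k\triangle A_k|=O_p(\omega^{-d/4}).$$

Proof:
Let $\bar\theta$ minimize $|\mathbb P_N\rho(W;t)|$ up to an error $b$. By Assumptions 1 and 2.1, $|E\rho(W;\theta_1)|\le Cb$, and $(t-\theta_1)'E\rho(W;t)\ge c|t-\theta_1|^2$ whenever $|t-\theta_1|\ge Cb$. Since $N^{-1/2}=o(b)$, Assumption 2.4 puts every $\theta_k$ within $C_1b$ of $\bar\theta$ with probability tending to one, for a constant $C_1$. We work on this event.

Let $\zeta=\omega^{-d}$. For each $i\in\mathbb N^d$ with $2^{-\sum_j i_j}\ge v$, list the boxes whose $j$th side has length at most $2^{-i_j}$ and endpoints in $\zeta2^{-i_j}\mathbb Z\cap[0,1]$. The list has at most $v^{-1}(C\log s)^d(2/\zeta)^{2d}$ members. Rounding a leaf inward gives a listed box that omits at most a fraction $4d\zeta$ of it.

Let $\mathcal F$ consist of the functions that

- take at most $K$ values, all in $\Theta\cap\zeta b\mathbb Z^p$ and within $2C_1b$ of $\bar\theta$; and
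- are constant on each of at most $1/v$ disjoint listed boxes, and on the complement of their union.

Some $f^*\in\mathcal F$ has $E|f^*(Z)-\theta(Z)|\le Cd\zeta b$. Also, $\mathcal F$ is contained in the nonrandom class $\mathcal F_0$ defined in the same way with values within $3C_1b$ of $\theta_1$. The bound $\sum_{j\le a}\binom Tj\le(eT/a)^a$ gives
$$\log\#\mathcal F_0\le Cv^{-1}(d\log\log s+d^2\log\omega).$$

Define $Q_N(f,g)=\mathbb P_N[(f-g)(Z)'\rho(W;f(Z))]$, with expectation $Q(f,g)$. Let $\hat f$ minimize $\max_{g\in\mathcal F}Q_N(f,g)$ over $\mathcal F$. The summands have an envelope of $L^2$ norm at most $Cb$. Symmetrization and Hoeffding's inequality give
$$E\max_{f,g\in\mathcal F_0}|Q_N-Q|\le Cb\sqrt{\log\#\mathcal F_0/N}\le Cb^2\omega^{-d/4}.$$
By Assumption 2.1,
$$\max_gQ(f^*,g)\le Cd\zeta b^2,\qquad Q(\hat f,f^*)\ge\|\hat f-\theta(\cdot)\|^2/C_0-Cd\zeta b^2 .$$
Hence $\|\hat f-\theta(\cdot)\|^2=O_p(b^2\omega^{-d/4})$.

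Each $A_k$ has probability at least $1/C_0$, so some value $\tilde\theta_k$ of $\hat f$ is within $O_p(b\omega^{-d/8})$ of $\theta_k$. With probability tending to one these values are distinct, and so exhaust the values of $\hat f$. Put $G_k=\{\hat f=\tilde\theta_k\}$. Misclassified points then have $|\hat f-\theta(\cdot)|\ge b/2$, which proves the second claim. Q.E.D.

From now on we condition on a first subsample satisfying
$$|\tilde\theta-\theta|\le b\,\omega^{-1/10},\qquad\sum_k|G_k\triangle A_k|\le\omega^{-d/5}.\tag{3.2}$$
This event has probability tending to one.

### 3.3 Test regions and unbiased weights

Let $I=\lceil\log_2(1/v)\rceil+2d$. A **box at $z$** is a box in $[0,1]^d$ with a corner at $z$ and side lengths $2^{-i_j}$, where $i\in\mathbb N^d$ and $\sum_ji_j=I$. The number of shapes and orientations is at most $L=2^d\binom{I+d}d$.

*Some box at $z$ lies in the closure of the leaf containing $z$.* Indeed, in each coordinate the leaf contains an interval with endpoint $z_j$ whose length is a power of $1/2$ and at least a quarter of the leaf's side. Their product has volume at least $4^{-d}v\ge2^{-I}$ and can be shrunk to volume $2^{-I}$.

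We write $\Lambda$ for any factor bounded by $C(Lsv)^C$. Since $I=O(\log s)$ and $d=o(\log s)$,
$$\log(Lsv)\le d\log(C\log s/d)+d\log(\omega d)+\log\log\log s .$$
The right side is both $o(\log s)$ and $o(q)$. Thus, for each fixed $c>0$,
$$\Lambda\le s^{o(1)},\qquad\Lambda e^{-cq}\to0.\tag{3.3}$$

**LEMMA 2.** *Let $G\subset[0,1]^d$ be a finite union of boxes. There is a set $G^\circ\subset G$ with $|G\setminus G^\circ|\le2d\eta$ and the following property. For every $z\in G^\circ$ and every box $B$ at $z$, there is a region $S(z,B)\subset G\cap B$ of volume $(\eta/2)^d2^{-I}$. For fixed $z$ these regions are disjoint. Moreover, for every measurable set $E$,*
$$\int_{G^\circ}\max_B\left(\frac{|S(z,B)\cap E|}{|S(z,B)|}\right)^2dz\le64^d|E\cap G|.$$

Proof:
Start with $F\subset[0,1]$. Let $F^\circ$ be the set of $x\in F$ such that $F$ fills at least a fraction $\eta$ of every interval in $[0,1]$ with endpoint $x$. Each point of $F\setminus F^\circ$ lies in a relatively open interval where this fraction is below $\eta$. A compact subset of $F\setminus F^\circ$ is covered by finitely many such intervals, which can be chosen to overlap at most twice. Hence $|F\setminus F^\circ|\le2\eta$.

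For $x\in F^\circ$ with $x+2^{-i}\le1$, put
$$S_{+,i}(x)=\{y\in F:\ y>x,\ \ \eta2^{-i-1}<|F\cap[x,y]|<\eta2^{-i}\}.$$
Define $S_{-,i}(x)$ symmetrically. These sets are disjoint. Each has length $\eta2^{-i-1}$ and lies within $2^{-i}$ of $x$.

Let $\mathcal M_F$ be the uncentered maximal operator for Lebesgue measure restricted to $F$. The average of $f\ge0$ over $S_{\pm,i}(x)$ is at most $2\mathcal M_Ff(x)$. The covering argument above gives $\mathcal M_F$ weak type $(1,1)$ with constant 2. By Marcinkiewicz interpolation, its norm on $L^2(F)$ is at most 4.

Now set $F_d=G$. Obtain $F_{j-1}$ from $F_j$ by applying $F\mapsto F^\circ$ on each line in direction $j$. Put $G^\circ=F_0$. Each step removes volume at most $2\eta$.

Take $z\in F_0$ and a box $B$ at $z$. Choose $y_1,\dots,y_d$ successively, with $y_j\in S_{\pm,i_j}(z_j)$. Here the sign and $i_j$ are those of $B$, and the set is computed for the section of $F_j$ in direction $j$ through $(y_1,\dots,y_{j-1},z_j,\dots,z_d)$. By induction that point lies in $F_{j-1}$, so the set is defined. Let $S(z,B)$ consist of all resulting points $y$.

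The region lies in $G\cap B$, and Fubini's theorem gives its volume. Regions for different boxes are disjoint, as one sees at the first coordinate where the boxes differ. Finally, the average of $1_E$ over any region is at most $2^d\mathcal M_{F_1}\cdots\mathcal M_{F_d}1_E(z)$, where $\mathcal M_{F_j}$ acts in direction $j$. Each $2\mathcal M_{F_j}$ maps $L^2(F_j)$ to $L^2(F_{j-1})$ with norm at most 8. Q.E.D.

The next lemma lets us apply a test designed for coin tosses to variables with only two moments.

**LEMMA 3.** *Let $F$ be a multilinear polynomial. Let $x$ have independent coordinates with $Ex_j^2\le1$, and let $\xi$ have independent $\pm1$ coordinates with $E\xi_j=Ex_j$. Then*
$$EF(x)=F(Ex),\qquad\|F(x)\|\le\|F(\xi)\|.$$
*If $|F|\le1$ on sign vectors, the same holds for each $\partial_jF$. In that case*
$$\|F(x)-F(\tilde x)\|\le\sum_j\|x_j-\tilde x_j\|$$
*whenever the pairs $(x_j,\tilde x_j)$ are independent and $E\tilde x_j^2\le1$.*

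Proof:
Expand $F(x)=\sum_Uc_U\prod_{j\in U}(x_j-Ex_j)$. Its mean is $c_\emptyset$ and its second moment is $\sum_Uc_U^2\prod_{j\in U}\mathrm{Var}(x_j)$. Now use $\mathrm{Var}(x_j)\le1-(Ex_j)^2=\mathrm{Var}(\xi_j)$.

The derivative $\partial_jF$ is half the difference between the values at $x_j=1$ and $x_j=-1$. For the last claim, replace one coordinate at a time. Each increment is $x_j-\tilde x_j$ times an independent derivative of norm at most one. Q.E.D.

Put $\mu_0=1/(48C_0^5)$. Let $\alpha\le\min(1/2,e^{-cq})$ be the probability that the average of $q$ fair signs exceeds $2\mu_0$. Let $\varphi$ be the multilinear polynomial whose values on $\{-1,1\}^q$ are
$$\varphi(\xi)=\frac{1\{\bar\xi>2\mu_0\}-\alpha}{1-\alpha}.$$
Then $\varphi(0)=0$, and $|\varphi|\le1$ on sign vectors.

From the second subsample, take disjoint folds $\mathcal D_{l,j}$, for $l\le K$ and $j\le q$. Their sizes are independent Poisson variables with mean $n_0=\tau n/(2Kq)$. There are enough observations with probability tending to one. We may therefore analyze the folds as independent Poisson processes.

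Let $S_k(z,B)$ be the regions of Lemma 2 for $G_k$. Put
$$\nu=n_0(\eta/2)^d2^{-I},\qquad a_{kl}=\frac{\tilde\theta_l-\tilde\theta_k}{|\tilde\theta_l-\tilde\theta_k|}.$$
The tuning choices give $\nu b^2\ge c\tau(\omega^{1/4}/8)^d\to\infty$ and $v/\nu\le\Lambda/n$. For $t=(t_1,\dots,t_K)$ and $z\in G_k^\circ$, define
$$x_{B,l,j}=\frac1{4C_0^3\nu b}\sum_{W\in\mathcal D_{l,j}}1\{Z\in S_k(z,B)\}\,a_{kl}'\rho(W;t_l),$$
$$w_k(z;t)=\prod_{l\ne k}\ \prod_{B\text{ at }z}\varphi(x_{B,l,1},\dots,x_{B,l,q}).\tag{3.4}$$
Set $w_k=0$ outside $G_k^\circ$. Write $\partial w_k$ for the derivative with respect to any one variable $x_{B,l,j}$.

Let $h_0=b\,\omega^{-1/16}$. Below, $t$ is nonrandom with $|t-\theta|\le3h_0$, and $u=|t-\theta|/b=o(1)$. All bounds are uniform in $t$ and over the model.

**LEMMA 4.** *The weights have the following properties.*

1. *$\|w_k(z;t)\|\le1$ and $\|w_k(z;t)-w_k(z;\theta)\|\le\Lambda u^\gamma$. The same holds for $\partial w_k$.*
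2. *If $z\notin A_k$, then $\|w_k(z;t)\|+\|\partial w_k(z;t)\|\le Ce^{-cq}$ and $|Ew_k(z;t)|\le Cqe^{-cq}u$. In particular, $Ew_k(z;\theta)=0$.*
3. *$\|w_k(z;t)-1\|=o(1)$ uniformly over $z\in A_k$ outside a set of volume $o(1)$ that does not depend on $t$.*

Proof:
Parts 1 and 2 are trivial outside $G_k^\circ$, so fix $z\in G_k^\circ$. The variables $x_{B,l,j}$ are independent, because they use distinct folds or disjoint regions. Their means are
$$\mu_{B,l}=\frac1{4C_0^3b\,|S_k(z,B)|}\int_{S_k(z,B)}a_{kl}'m(y,t_l)\,dP_Z(y).$$
We have $|\mu_{B,l}|\le1/2$, and the variances are at most $C/(\nu b^2)$. Thus $Ex_{B,l,j}^2\le1$. The same mean and variance formulas give
$$\|x_{B,l,j}(t)-x_{B,l,j}(\theta)\|\le Cu+\frac{C|t-\theta|^\gamma}{b\sqrt\nu}\le Cu^\gamma .$$
The weight is multilinear in at most $KLq$ variables and is bounded by one on sign vectors. Lemma 3 proves part 1.

Suppose $z\in A_l$ with $l\ne k$. Some box $B$ at $z$ lies in $A_l$ up to a null set. For this box, $|\mu_{B,l}|\le Cu\le\mu_0$. By Lemma 3 and Hoeffding's inequality, $\varphi$ and its first derivatives have norm at most $Ce^{-cq}$ whenever the means of its arguments lie in $[-\mu_0,\mu_0]$. This also applies to constant arguments. Since $\varphi(0)=0$,
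$$|\varphi(\mu_{B,l},\dots,\mu_{B,l})|\le Cqe^{-cq}u .$$
The other factors of $w_k$ or $\partial w_k$ are independent of this one and have norm at most one. This proves part 2.

For $y\in A_k$, Assumption 2.1 and (3.2) give $a_{kl}'m(y,t_l)\ge b/C_0-o(b)$. Everywhere, $|m(y,t_l)|\le Cb$. So there is a constant $c_1>0$ such that $\mu_{B,l}\ge3\mu_0$ whenever at most a fraction $c_1$ of $S_k(z,B)$ lies outside $A_k$. By Lemma 2 and (3.2), the points of $A_k$ that are not in $G_k^\circ$, or that violate this condition for some $B$, have volume at most
$$\omega^{-d/5}+2d\eta+64^d\omega^{-d/5}/c_1^2=o(1).$$
At the remaining points, Lemma 3 and Hoeffding's inequality give $\|\varphi-1\|\le Ce^{-cq}$ for every factor. Telescoping and independence give $\|w_k-1\|\le CLe^{-cq}=o(1)$. Q.E.D.

### 3.4 The oracle property

On the third subsample, define $\Psi=(\Psi_1,\dots,\Psi_K)$ by
$$\Psi_k(t)=\frac1{n_1}\sum_iw_k(Z_i;t)\rho(W_i;t_k).\tag{3.5}$$

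We use the Poisson Poincaré inequality (Last and Penrose, 2018, Theorem 18.7). If $F$ is a square-integrable function of a Poisson process with intensity $\lambda$, and $D_yF$ is its change when the point $y$ is added, then
$$\mathrm{Var}\,F\le\int E(D_yF)^2\,\lambda(dy).$$
For vectors, $\mathrm{Var}$ denotes the sum of the coordinate variances.

**LEMMA 5.** *We have*
$$E\Psi(t)=J(t-\theta)+o(1)|t-\theta|,\qquad\mathrm{Var}\big(\Psi(t)-\Psi(\theta)\big)\le\Lambda u^{2\gamma}/n,$$
*and $\Psi(\theta)=\bar\rho+o_p(n^{-1/2})$.*

Proof:
Given the folds, the mean of $\Psi_k(t)$ is
$$\Phi_k(t)=\int w_k(z;t)m(z,t_k)\,dP_Z(z).$$
On $A_k$ we have $|m(z,t_k)|\le C_0|t-\theta|$. Replacing $Ew_k$ by one there costs $o(1)|t-\theta|$, by Lemma 4. Off $A_k$, the contribution to $E\Phi_k(t)$ is at most $Cqe^{-cq}ub=o(1)|t-\theta|$. Assumption 2.3 now gives the first claim. In particular, $E\Phi_k(\theta)=0$.

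Next, add an observation $W^\circ$, with covariate $Z^\circ$, to the fold $\mathcal D_{l,j}$, where $l\ne k$. For each $z$, at most one variable in (3.4) changes. It changes only if $z$ belongs to
$$U=\{z\in G_k^\circ:\ Z^\circ\in S_k(z,B)\text{ for some }B\}.$$
Each shape and orientation contributes volume at most $2^{-I}$ to $U$, so $|U|\le Lv$. Multilinearity gives
$$D\Phi_k(t)=\frac{a_{kl}'\rho(W^\circ;t_l)}{4C_0^3\nu b}\int_U\partial w_k(z;t)\,m(z,t_k)\,dP_Z(z).$$
Take norms over the folds and the independent observation $W^\circ$. We have $|m|\le Cb$ and $|m(z,t_k)-m(z,\theta_k)|\le Cbu$. Minkowski's inequality, Assumption 2.2 and Lemma 4.1 then give
$$\|D\Phi_k(t)-D\Phi_k(\theta)\|\le\frac{Lv}\nu\Lambda u^\gamma\le\frac{\Lambda u^\gamma}n .$$
At $t=\theta$ the integrand vanishes on $A_k$, so Lemma 4.2 gives $\|D\Phi_k(\theta)\|\le\Lambda e^{-cq}/n$. The folds have total intensity at most $n$. The Poincaré inequality and (3.3) yield
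$$\mathrm{Var}\big(\Phi_k(t)-\Phi_k(\theta)\big)\le\Lambda u^{2\gamma}/n,\qquad E|\Phi_k(\theta)|^2=o(1/n).$$

Given the folds, $\Psi_k$ is an average of independent terms. By Assumption 2.2 and Lemma 4.1, the expected conditional variance of $\Psi_k(t)-\Psi_k(\theta)$ is at most $\Lambda u^{2\gamma}/n$. This proves the second claim.

Finally, consider
$$\frac1{n_1}\sum_i\big(w_k(Z_i;\theta)-1_{A_k}(Z_i)\big)\rho(W_i;\theta_k).$$
Its conditional mean is $\Phi_k(\theta)=o_p(n^{-1/2})$. Its expected conditional variance is at most
$$\frac Cn\int\|w_k(z;\theta)-1_{A_k}(z)\|^2dz=o(1/n).$$
Since $n_1/n\to1$, the third-subsample average of $1_{A_k}(Z)\rho(W;\theta_k)$ differs from $\bar\rho_k$ by $o_p(n^{-1/2})$. Q.E.D.

We solve the moment equations on successively finer grids. Let $h_j=h_0/(\log s)^j$ and $t^{(0)}=\tilde\theta$. For each $j\ge0$ with $h_j\ge n^{-1/2}$, let $t^{(j+1)}$ minimize $|\Psi|$ over the points of
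$$\Theta^K\cap\frac{h_j}{\log^2s}\,\mathbb Z^{pK}$$
within distance $h_j$ of $t^{(j)}$. The estimator $\hat\theta$ is the last iterate. If any step is undefined, it takes an arbitrary value.

**THEOREM 1.** *Under Assumptions 1 and 2 and (3.1), if $R_n\to\infty$, then $\hat\theta$ has the oracle property.*

Proof:
Let $\mathcal T$ be the union over $j$ of the points of the $j$th lattice within $2h_j+n^{-1/2}\log s$ of $\theta$. This nonrandom set has at most $(\log s)^C$ points, all within $3h_0$ of $\theta$.

Since $u+s^{-1/2}\ge u^\gamma s^{-(1-\gamma)/2}$, the standard deviation in Lemma 5 is at most
$$\Lambda s^{-\gamma/2}\big(|t-\theta|+n^{-1/2}\big).$$
Apply Chebyshev's inequality and a union bound over $\mathcal T$. By (3.3), Lemma 5 and $|\theta^{\rm or}-\theta|=O_p(n^{-1/2})$, there is $e_n=o_p(1)$ such that
$$|\Psi(t)-J(t-\theta^{\rm or})|\le e_n\big(|t-\theta^{\rm or}|+n^{-1/2}\big)\qquad\text{for all }t\in\mathcal T.\tag{3.6}$$
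With probability tending to one, $e_n$ is below any given constant and $|\theta^{\rm or}-\theta|\le n^{-1/2}\log s$. We work on this event.

Suppose $|t^{(j)}-\theta^{\rm or}|\le h_j/2$. This holds for $j=0$ by (3.2). The $j$th search set then lies in $\mathcal T$ and contains a point within $Ch_j/\log^2s$ of $\theta^{\rm or}$. Compare the minimizer with that point using (3.6). Since $J$ and $J^{-1}$ are bounded,
$$|t^{(j+1)}-\theta^{\rm or}|\le Ch_{j+1}/\log s+Ce_nn^{-1/2}.$$
If $h_{j+1}\ge n^{-1/2}$, the right side is at most $h_{j+1}/2$ and the induction continues. Otherwise the algorithm stops, and the right side is $o_p(n^{-1/2})$. Q.E.D.

Thus $\hat\theta$ has the same limit distribution as the known-groups estimator, whenever that limit exists.

### 3.5 Necessity of the threshold

We now work in the binary model with $r=d-2\ge1$. We will insert leaves of group 2 that reach only slightly into group 1, and use them to imitate a change in $\theta_1$. The last $r$ coordinates make the intrusions small. The first two give them many possible shapes.

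Fix integers $\beta,\sigma\ge1$ and a power of one half, $\delta\le1/4$. Put
$$M=\frac{r(\sigma r^2+\beta r)}\delta,\qquad V=\binom{\beta r+r}r\le(2e\beta)^r,\qquad g=\frac\beta{16\sigma}.$$
By (3.1), $M^r$, $V$ and $4^r$ are all $s^{o(1)}$. Divide $[0,1]^r$ into $M^r$ equal cells, indexed by $\{0,\dots,M-1\}^r$.

**LEMMA 6.** *There are unions of cells $H_0\subset A_0$ with $|A_0|\ge1/2$, and a list of at most $2^rM^r$ grid boxes $B$ with signs $\mathrm{sgn}(B)$, such that:*

1. *$\sum_B\mathrm{sgn}(B)1_{B\cap A_0}=1_{H_0}$.*
2. *Each listed box has at least $(\sigma r/(2e^2))^r$ cells, of which at most $V$ lie in $A_0$.*
3. *Each cell of $A_0$ lies in at most $2^rV$ listed boxes.*

*We may also require either one of the bounds $|H_0|\ge(1-e^{-g})/4$ and $|A_0\setminus H_0|\le\delta+e^{-g}$.*

Proof:
Define a simplex and part of the shell around it:
$$\Delta=\Big\{x\in\mathbb N^r:\sum_j x_j\le\sigma r^2\Big\},$$
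$$\Gamma=\Big\{x\in\mathbb N^r:\sigma r^2<\sum_j x_j\le\sigma r^2+\beta r,\ \ \prod_j(x_j+1)\ge(\sigma r/e^2)^r\Big\}.$$
The product condition retains at least half of each level $\sum_jx_j=k>\sigma r^2$. This is immediate for $r=1$. For $r\ge2$, take $x$ uniform on the level. Each value of $x_j$ has probability at most $(r-1)/(k+r-1)\le1/(\sigma r)$. So $P(x_j+1\le y\sigma r)\le y$ for $y>0$, which gives $E\log^+\{\sigma r/(x_j+1)\}\le1$. By Markov's inequality, the sum of these logarithms is at most $2r$ with probability at least one half. Therefore
$$\frac{\#\Gamma}{\#\Delta}\ge\frac12\left[\prod_{i=1}^r\Big(1+\frac{\beta r}{\sigma r^2+i}\Big)-1\right]\ge\frac\beta{4\sigma}.$$

Draw $\lfloor M^r/(2\#\Delta)\rfloor\ge M^r/(4\#\Delta)$ independent uniform cells $a$. Let $A_0$ consist of the cells in no translate $a+\Delta$, so that $|A_0|\ge1/2$ always. Let $H_0$ consist of the cells of $A_0$ in some translate $a+\Gamma$.

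At least a fraction $1-\delta$ of the cells have all coordinates at least $\sigma r^2+\beta r$. Such a cell lies in a given $a+\Delta$ with probability $\#\Delta/M^r$, and in $a+\Gamma$ with probability $\#\Gamma/M^r$. These two events are disjoint. So the cell lies in $A_0$ with probability at least $1/2$, and given this it misses $H_0$ with probability at most $e^{-g}$. Each of the two final bounds thus holds in expectation, and hence for some draw.

For each cell $x\in H_0$, choose a drawn $a$ with $x-a\in\Gamma$. List the nonempty boxes
$$\prod_j\{a_j,\dots,x_j-\iota_j\},\qquad\iota\in\{0,1\}^r,$$
with signs $(-1)^{\sum_j\iota_j}$. Their signed indicators sum to the indicator of the cell $x$. This proves part 1.

Each of these boxes has at least $2^{-r}\prod_j(x_j-a_j+1)$ cells. If it contains $y\in A_0$, then $y-a\in\mathbb N^r\setminus\Delta$. Hence $x-y\in\mathbb N^r$ has coordinate sum less than $\beta r$. There are at most $V$ such differences. This proves parts 2 and 3. Q.E.D.

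Divide the square of the first two coordinates into squares $Q$ of side $\ell$, a power of $1/2$ with $\ell^2\asymp s^{-3/4}$. Call half of them active. Let $Q'$ be $Q$ with a margin of width $\delta\ell$ removed. Put
$$A=\bigcup_{Q\text{ active}}Q\times A_0,\qquad H=\bigcup_{Q\text{ active}}Q'\times H_0 .$$
Then $1/4\le|A|\le1/2$.

We let the sample size be Poisson with mean $n'=n+n^{2/3}$. Such a sample contains at least $n$ observations with probability tending to one. Any estimator can therefore be run on it with the same limiting behavior.

**LEMMA 7.** *There is an absolute constant $c_0>0$ with the following property. Fix $\kappa>0$ and suppose $\max(R_n,R_n^3)\le c_0\sigma/\beta^4$. For large $n$ there are priors $\Pi_0$ and $\Pi_1$ on the binary model, with $\theta_1=0$ and $\theta_1=\kappa/\sqrt n$ respectively. Under both, $\theta_2=2b$ and $|A_1|=|A|-o(1)$ uniformly. The resulting distributions $P_0,P_1$ of the data satisfy*
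$$1+\chi^2(P_1\,\|\,P_0)\le\exp\{\kappa^2|A\setminus H|+o(1)\}.$$

Proof:
*Step 1: patches.* Choose $\lambda$ so that $\lambda M^r$ is a power of $1/2$ and
$$\frac{\log\log s}{36\cdot4^rV^4}<s\lambda\le\frac{\log\log s}{18\cdot4^rV^4}.$$
Then $\lambda=s^{-1+o(1)}$. Consider dyadic rectangles of area $\lambda M^r$ and width $\ell2^{-i}$, where $s^{1/12}\le2^i\le s^{1/6}$. There are $L_0\asymp\log s$ shapes. Both sides are $o(\ell)$, so each shape tiles $Q'$.

A patch over an active square $Q$ is a set $T=D\times B$, where $D\subset Q'$ is such a rectangle and $B$ is a box from Lemma 6. Give it the coefficient $c_T=\mathrm{sgn}(B)/L_0$. Summing over the patches of one square,
$$\sum_Tc_T1_{T\cap A}=1_{Q'\times H_0},\qquad\sum_T|c_T|\le2^r\ell^2/\lambda=s^{1/4+o(1)}.\tag{3.7}$$
Also $|T\cap A|\le V\lambda$.

*Step 2: the trees.* Select at most one patch over each active square. Let group 1 be $A$ minus the selected patches, and let group 2 be everything else. This removes volume at most $V\lambda/\ell^2=o(1)$ from $A$.

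To realize these groups by a tree, first cut out the columns $Q\times[0,1]^r$. Split a column without a patch into the sets $Q\times\text{cell}$. In a column with a patch $D\times B$, cut out $Q\times B$ and split the other pieces in the same way. Inside $Q\times B$, two cuts in $z_1$ and then two in $z_2$ isolate the patch. Split the four remaining pieces along the cell grid.

Every leaf other than a patch has volume at least $\delta\ell^2s^{-1/6}M^{-r}=s^{-11/12-o(1)}$. This exceeds $v$, since $v\le s^{-1+o(1)}$ when $R_n$ is bounded. For a patch, Lemma 6 gives, with an absolute constant $c'$,
$$\frac{s|T|}{\log\log s}\ge\frac{(\sigma r/(2e^2))^r}{36\cdot4^r(2e\beta)^{4r}}\ge\left(\frac{c'\sigma r}{\beta^4}\right)^r.$$
Since $d=r+2\le3r$ and $r^2\le4^r$,
$$\frac{sv}{\log\log s}=(R_nd)^d\le\big(108\,r\max(R_n,R_n^3)\big)^r.$$
Thus $|T|\ge v$ if $c_0=c'/108$.

*Step 3: the priors.* Put $\epsilon=\kappa/\sqrt n=o(b)$. Select patches independently across active squares. Write $c_T^+$ and $c_T^-$ for the positive and negative parts of $c_T$.

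- Under $\Pi_0$, set $\theta_1=0$ and select $T$ with probability $\epsilon c_T^+/(2b)$.
- Under $\Pi_1$, set $\theta_1=\epsilon$ and select $T$ with probability $\epsilon c_T^-/(2b-\epsilon)$.

With the remaining probability, select no patch. Each patch probability is at most $\kappa/(L_0\sqrt s)$. By (3.7), their sum over a square is $o(1)$. With $\theta_2=2b$, all these distributions satisfy Assumption 1.

*Step 4: one column.* The data in different columns are independent under either mixture, and the data outside $A$ have the same distribution under both. Fix an active column. Let $f$ be the conditional mean of $Y$, restricted to the part of $A$ in this column. Relative to $f=0$, the likelihood ratio is
$$\mathcal L_f=\prod_i(1+Y_if(Z_i)).$$
Under $f=0$, the Poisson generating functional gives $E\mathcal L_f\mathcal L_{\tilde f}=\exp(n'\langle f,\tilde f\rangle)$, with the Lebesgue inner product.

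Let $\mu$ be the law of $f$ under $\Pi_1$ minus its law under $\Pi_0$. By (3.7), $\int f\,d\mu=\epsilon1_{A\setminus H}$ on the column. The $\Pi_0$ mixture of likelihood ratios is at least $1-o(1)$, since no patch is selected with that probability. So the column's $\chi^2$ divergence is at most $1+o(1)$ times
$$E\Big(\int\mathcal L_f\,d\mu\Big)^2=n'\Big\|\int f\,d\mu\Big\|^2+\iint\psi(n'\langle f,\tilde f\rangle)\,d\mu\,d\mu,\tag{3.8}$$
where $\psi(x)=e^x-1-x$. Summed over columns, the first term is $\kappa^2|A\setminus H|+o(1)$.

*Step 5: the remainder.* Suppose $f$ and $\tilde f$ have patches $T$ and $\tilde T$, possibly empty. Then
$$0\le n'\langle f,\tilde f\rangle\le x_0+4n'b^2|T\cap\tilde T\cap A|,$$
where $x_0=n'(\epsilon^2\ell^2+4\epsilon bV\lambda)=s^{-1/2+o(1)}$. For $x,y\ge0$, convexity gives $\psi(x+y)\le\psi(2x)+\psi(2y)$. So the last term of (3.8) is at most
$$4\psi(2x_0)+\frac{\kappa^2}{sL_0^2}\sum_{T,\tilde T}\psi\big(9s|T\cap\tilde T\cap A|\big).\tag{3.9}$$
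Summed over at most $\ell^{-2}$ columns, the first part is $s^{-1/4+o(1)}$.

For the second part, Lemma 6.3 shows that at most $M^r4^rV^2$ ordered pairs of boxes share a cell of $A_0$. For each such pair, the summand is at most
$$\psi\left(y\,\frac{|D\cap\tilde D|}{\lambda M^r}\right),\qquad y=9sV\lambda\le\frac{\log\log s}{2\cdot4^rV^3}.$$
A rectangle of shape $i$ overlaps at most $2^k$ rectangles of each of the shapes $i\pm k$, each in a fraction $2^{-k}$ of its area. Also $\psi(2^{-k}y)\le4^{-k}\psi(y)$. Summing over $D$ and $\tilde D$ therefore gives at most $3L_0\ell^2\psi(y)/(\lambda M^r)$.

Since $\psi(y)\le y^2e^y/2$, the second part of (3.9), summed over columns, is at most
$$\frac{3\kappa^24^rV^2\psi(y)}{s\lambda L_0}\le\frac{14\kappa^24^rV^3ye^y}{L_0}\le\frac{7\kappa^2(\log\log s)\sqrt{\log s}}{L_0}\longrightarrow0 .$$
The quantity $1+\chi^2$ multiplies across independent columns, which proves the lemma. Q.E.D.

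**THEOREM 2.** *Assume (3.1) and $d\ge3$, and consider the binary model.*

1. *If $R_n$ does not tend to infinity, no estimator has the oracle property.*
2. *If $R_n\to0$, no estimator is uniformly root-$n$ consistent.*

Proof:
Let $\hat\theta_1$ be the smaller of the two reported values.

For part 1, pass to a subsequence on which $R_n$ is bounded. Take $\kappa=\beta=1$, $\delta=1/4$, and $\sigma$ large enough for Lemma 7. Use the first of the two final bounds in Lemma 6, so that $|H|\ge(1-e^{-g})/32$. Pass to a further subsequence on which $|A|\to\pi$.

Suppose the oracle property holds. Then $\sqrt n\,\hat\theta_1$ converges to $N(0,1/\pi)$ under $P_0$ and to $N(1,1/\pi)$ under $P_1$. These limits have $1+\chi^2=e^{\pi}$. The $\chi^2$ divergence cannot increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Lemma 7 therefore gives
$$e^{\pi}\le\exp\{\pi-(1-e^{-g})/32\},$$
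a contradiction.

For part 2, suppose an estimator is uniformly root-$n$ consistent. Then there is $\kappa$ such that, for large $n$, $|\hat\theta_1-\theta_1|<\kappa/(2\sqrt n)$ with probability at least $4/5$ under every distribution in the model with $\theta_1<\theta_2$. Any pair of mixtures from Lemma 7 must then be at total variation distance at least $3/5-o(1)$.

Take $\sigma=1$ and use the second of the final bounds in Lemma 6. It gives $|A\setminus H|\le5\delta+e^{-\beta/16}$. Choose $\delta$ and $\beta$ so that $\kappa^2|A\setminus H|\le1/2$. Since $R_n\to0$, Lemma 7 applies. It bounds the total variation distance by $\frac12\sqrt{e^{1/2}-1}+o(1)<1/2$, a contradiction. Q.E.D.

## 4 Conclusion

Under Assumptions 1 and 2 and (3.1), and with at least three covariates, the search for subgroups can be made free to first order, uniformly over the model, precisely when $R_n\to\infty$. For fixed dimension and separation this allows nearly linearly many leaves, provided that the second step corrects for misclassification.

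The results are asymptotic and concern the worst case. Our first step is an exhaustive search, and we make no claim about greedy trees or finite-sample performance. Theorem 1 also covers $d=1$ and $d=2$, but we have not shown that its condition is necessary there. Adapting to unknown $K$, $b$ and $v$, and allowing gaps of different orders, are left open.
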